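\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\gap}{\operatorname{gap}}

\title{A direct proof that local statistical stability\\ characterizes adaptive generalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ligett and Shenfeld showed that a sample-accurate mechanism for bounded linear queries generalizes under adaptivity if and only if it is locally statistically stable, up to one additional query. We prove each direction by taking the expectation of a single pointwise inequality. The argument uses neither the monitor mechanisms of the original proof nor the posterior-accuracy step of the later Bayesian proof of sufficiency. It recovers both directions in full, with better parameters.
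\end{abstract}

\section{Introduction}

A data sample is useful to the extent that what we measure on it also holds for the distribution it came from. For queries fixed in advance, concentration inequalities provide this guarantee. When each query is chosen after seeing earlier responses, those responses may reveal enough about the sample to let the analyst overfit it.

Beginning with Dwork et al.~\cite{DFHPRR15}, a series of \emph{transfer theorems} has shown that stability prevents this: responses that are stable and accurate on the sample are also accurate on the distribution. Ligett and Shenfeld~\cite{LS19} determined how much stability is needed. Their notion, \emph{Local Statistical Stability} (LSS), limits how far the responses move an observer's belief about one random element of the sample. Their main result is that, for sample-accurate responses to bounded linear queries, LSS is both sufficient and necessary for generalization.

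It is easy to relate stability to overfitting \emph{in expectation}. Most of the effort in the known proofs goes into connecting this to guarantees that hold \emph{with high probability}. This paper shows that, for LSS, the connection needs no separate argument.

\subsection{Our Contribution}

We give a self-contained proof of sufficiency (Theorem~\ref{thm:suff}) and necessity (Theorem~\ref{thm:nec}). Substituting constants gives the two statements of~\cite{LS19} (Corollaries~\ref{cor:suff} and~\ref{cor:nec}). As in that paper, the sample need not come from a product distribution, the mechanisms may be stateful, and the responses may be unbounded.

The main observation concerns the event that some response is far from its true value. This event depends only on what the analyst sees. LSS bounds expected overfitting on \emph{every} such event, so we may apply it to the failure event itself. On that event, sample accuracy forces some query to overfit, and comparing the two bounds gives a linear inequality for the failure probability. For necessity we make the reverse comparison, using the query that overfits the most.

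The shorter argument also loses less. Under the original hypotheses for sufficiency, the failure probability is at most $\delta/100$ rather than $\delta$. For necessity, the accuracy guarantees may each fail with probability $\delta/2$ rather than $\epsilon\delta/(5\Delta)$. The proof is complete at the end of Section~\ref{sec:main}. The remaining sections give a consequence for Differential Privacy and some remarks.

\subsection{Additional Related Work}

The proof in~\cite{LS19} uses the monitor technique of Bassily et al.~\cite{BNSSSU16}. It runs about $1/\delta$ independent copies of the interaction, selects the worst one, and derives a contradiction from bounds on that copy's expected errors. Each direction has its own monitor. We know of no other proof of the necessity theorem.

The simplest earlier proof of sufficiency that we know comes from the Bayesian method of Jung et al.~\cite{JLNRSS20}. Shenfeld and Ligett~\cite[Section~3]{SL21} point out that it applies to LSS. That route has four steps:
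\begin{enumerate}
\item[(i)] Markov's inequality turns LSS into a tail bound on the stability loss.
\item[(ii)] The stability loss bounds the distance between a query's prior and posterior means.
\item[(iii)] Sample accuracy implies that responses are close to their posterior means. This is the central lemma~\cite[Lemma~3.3]{JLNRSS20}. It is proved by resampling from the posterior, passing to positive parts, and applying Markov's inequality to each tail.
\item[(iv)] The error budget is divided between the two tail bounds, which are combined by the triangle inequality and a union bound.
\end{enumerate}
We keep (ii), which is Lemma~\ref{lem:gap} below, and replace (i), (iii) and (iv) by the pointwise inequality~\eqref{eq:pointwise}. In particular, we never need to show that a response is close to its posterior mean.

Several ingredients are not new. Lemma~\ref{lem:gap} is the variational formula for statistical distance. It appears in this setting in~\cite{LS19}, along with the extremal query, and in~\cite[Lemma~3.5]{SL21}. Its averaged form is due to Alabdulmohsin~\cite{Al15}, who also proved an averaged analogue of necessity~\cite[Corollary~2]{Al17}. Summing over a set of bad views is used to establish stability in~\cite[Theorem~4.12]{LS19} and~\cite[Lemma~3.4]{JLNRSS20}. What we add is to take that set to be the views on which distribution accuracy fails, and to use sample accuracy inside the same expectation.

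\section{LS stability: definitions and one property}\label{sec:defs}

We use the model of~\cite{LS19}. Let $\X$ be a countable domain, let $D$ be any distribution over $\X^n$, and fix $\Delta>0$. A \emph{query} is a function $q:\X\to[-\Delta,\Delta]$. Its values on a sample set $s\in\X^n$ and on the distribution are
\[
q(s)\coloneqq\frac1n\sum_{j=1}^n q(s_j),
\qquad
q(D)\coloneqq\E_{S\sim D}[q(S)].
\]

A sample set $S\sim D$ is given to a sequence of mechanisms $\bar M=(M_1,\dots,M_k)$, which may be randomized and may share state. In round $i$, an analyst $A$ chooses a query $Q_i$ based on its own coins and the earlier responses, and $M_i$ returns a response $R_i\in\mathbb R$. The \emph{view} $V$ consists of the analyst's coins and $R_1,\dots,R_k$. It therefore also determines $Q_1,\dots,Q_k$.

\paragraph{Notational conventions}
Probabilities and expectations refer to one run of this interaction. All maps are assumed measurable, and statements about conditional expectations hold almost surely. A \emph{view event} is an event determined by $V$, and $\one_B$ is the indicator of $B$. For a possibly random query $Q$ we write
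\[
\gap(Q)\coloneqq Q(S)-Q(D)\in[-2\Delta,2\Delta],
\]
where $Q(D)$ is the function $q\mapsto q(D)$ evaluated at $Q$. All parameters are nonnegative.

\begin{definition}[Sample and distribution accuracy]
With respect to $D$ and $A$, the sequence $\bar M$ is \emph{$(\alpha,\beta)$-$k$-Sample Accurate} if
\[
\Pr\Big[\max_{i\le k}|R_i-Q_i(S)|>\alpha\Big]\le\beta,
\]
and \emph{$(\epsilon,\delta)$-$k$-Distribution Accurate} if
\[
\Pr\Big[\max_{i\le k}|R_i-Q_i(D)|>\epsilon\Big]\le\delta.
\]
\end{definition}

\subsection{Local Statistical Stability}

Let $X\coloneqq S_J$, where $J$ is uniform on $\{1,\dots,n\}$ and independent of the interaction. The prior of $X$ is $D(x)\coloneqq\Pr[X=x]$, and its posterior is $D(x\mid V)\coloneqq\Pr[X=x\mid V]$.

\begin{definition}[Stability loss and LSS~\cite{LS19}]\label{def:lss}
The \emph{stability loss} of the view is the statistical distance
\[
\ell(V)\coloneqq\frac12\sum_{x\in\X}\big|D(x\mid V)-D(x)\big|.
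\]
With respect to $D$ and $A$, the sequence $\bar M$ is \emph{$(\eta,\tau)$-$k$-LSS} if every view event $B$ satisfies\footnote{In~\cite{LS19} this is written as $D(\mathbf v)\,(\ell(\mathbf v)-\eta)\le\tau$ for every set of views $\mathbf v$, where $D(\mathbf v)$ is the probability of the set and $\ell(\mathbf v)$ is the mean loss conditioned on it. Taking $B=\{V\in\mathbf v\}$ gives the form used here.}
\[
\E[\ell(V)\one_B]\le\eta\Pr[B]+\tau.
\]
\end{definition}

\subsection{Stability Loss and Overfitting}

The only property of the loss that we need is that it measures how much a query chosen from the view can be expected to overfit.

\begin{lemma}[Loss is the largest expected gap]\label{lem:gap}
Given a query $Q$ determined by $V$ and a view event $B$,
\[
\E[\gap(Q)\one_B]\le2\Delta\,\E[\ell(V)\one_B].
\]
Equality holds for the \emph{loss assessment query} $\tilde Q$, which takes the value $\Delta$ where $D(x\mid V)\ge D(x)$ and $-\Delta$ elsewhere.
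\end{lemma}

\begin{proof}
Since $X$ is a uniformly random element of $S$, and $Q$ is fixed once $V$ is known,
\[
\E[\gap(Q)\mid V]=\sum_{x\in\X}Q(x)\big(D(x\mid V)-D(x)\big)\le2\Delta\,\ell(V),
\]
with equality for $\tilde Q$. Multiply by $\one_B$ and take expectations.
\end{proof}

\section{LSS Characterizes Generalization}\label{sec:main}

Fix a distribution $D$, an analyst $A$, and a sequence of mechanisms $\bar M$. Stability and accuracy are with respect to $D$ and $A$ unless stated otherwise.

\subsection{LSS Suffices for Generalization}

\begin{theorem}[Sufficiency]\label{thm:suff}
Given $0\le\epsilon\le\Delta$, if $\bar M$ is $(\eta,\tau)$-$k$-LSS and $(\alpha,\beta)$-$k$-Sample Accurate, then
\[
(\epsilon-\alpha-2\Delta\eta)\cdot\Pr\Big[\max_{i\le k}|R_i-Q_i(D)|>\epsilon\Big]\le\Delta(2\tau+3\beta).
\]
\end{theorem}

\begin{proof}
Let $B$ be the event in the statement, and let $F$ be the event $\max_i|R_i-Q_i(S)|>\alpha$. On $B$, let $(Q,R)$ be the first of the $2k$ pairs $\pm(Q_i,R_i)$ with $R-Q(D)>\epsilon$. Off $B$, let $Q=0$. Both $B$ and $Q$ are determined by $V$.

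On $B\setminus F$ we have $Q(S)\ge R-\alpha$, so $\gap(Q)\ge\epsilon-\alpha$. In all cases $\gap(Q)\ge-2\Delta\ge\epsilon-\alpha-3\Delta$. Hence
\begin{equation}\label{eq:pointwise}
(\epsilon-\alpha)\one_B-3\Delta\one_F\le\gap(Q)\one_B. \tag{$*$}
\end{equation}
Taking expectations,
\[
(\epsilon-\alpha)\Pr[B]-3\Delta\beta
\overset{(1)}{\le}\E[\gap(Q)\one_B]
\overset{(2)}{\le}2\Delta\,\E[\ell(V)\one_B]
\overset{(3)}{\le}2\Delta\big(\eta\Pr[B]+\tau\big),
\]
where (1) uses $\Pr[F]\le\beta$, (2) is Lemma~\ref{lem:gap}, and (3) is the definition of LSS.
\end{proof}

\begin{corollary}[{\cite[Theorem~3.9]{LS19}}]\label{cor:suff}
Given $0\le\epsilon\le\Delta$ and $0\le\delta\le1$, if $\bar M$ is $\big(\frac{\epsilon}{8\Delta},\frac{\epsilon^2\delta}{4800\Delta^2}\big)$-$k$-LSS and $\big(\frac\epsilon8,\frac{\epsilon\delta}{600\Delta}\big)$-$k$-Sample Accurate, then it is $(\epsilon,\delta)$-$k$-Distribution Accurate.
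\end{corollary}

\begin{proof}
For $\epsilon>0$, Theorem~\ref{thm:suff} gives $\frac58\epsilon\Pr[B]\le\big(\frac1{2400}+\frac1{200}\big)\epsilon\delta$, so $\Pr[B]\le\frac{13}{1500}\delta$. For $\epsilon=0$ we have $\eta=\tau=\alpha=\beta=0$, and applying the theorem at thresholds decreasing to $0$ shows that the error is almost surely $0$.
\end{proof}

\subsection{Generalization Requires LSS}

As in~\cite{LS19}, the converse uses one additional query. Let $A^+$ be the analyst that follows $A$ for $k$ rounds and then asks $\tilde Q$. This is a valid analyst, because $\tilde Q$ is determined by the view $V$ of the first $k$ rounds. The additional query may be answered by any mechanism $M_{k+1}$, which may share state with $\bar M$.

\begin{theorem}[Necessity]\label{thm:nec}
Given any $M_{k+1}$, if $(\bar M,M_{k+1})$ is $(\alpha,\beta)$-$(k+1)$-Sample Accurate and $(\alpha',\beta')$-$(k+1)$-Distribution Accurate with respect to $D$ and $A^+$, then $\bar M$ is $\big(\frac{\alpha+\alpha'}{2\Delta},\,\beta+\beta'\big)$-$k$-LSS with respect to $D$ and $A$.
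\end{theorem}

\begin{proof}
Outside an event $F$ of probability at most $\beta+\beta'$, the response $R_{k+1}$ is within $\alpha$ of $\tilde Q(S)$ and within $\alpha'$ of $\tilde Q(D)$. Hence
\[
\gap(\tilde Q)\le\alpha+\alpha'+2\Delta\one_F.
\]
For every view event $B$, the equality case of Lemma~\ref{lem:gap} now gives
\[
2\Delta\,\E[\ell(V)\one_B]=\E[\gap(\tilde Q)\one_B]\le(\alpha+\alpha')\Pr[B]+2\Delta(\beta+\beta').\qedhere
\]
\end{proof}

\begin{corollary}[{\cite[Theorem~3.13]{LS19}}]\label{cor:nec}
Given $0\le\epsilon\le\Delta$ and $0\le\delta\le1$, if $\bar M$ is not $\big(\frac\epsilon\Delta,\delta\big)$-$k$-LSS, then no extension $(\bar M,M_{k+1})$ is both $\big(\frac\epsilon5,\frac{\epsilon\delta}{5\Delta}\big)$-$(k+1)$-Sample Accurate and $\big(\frac\epsilon5,\frac{\epsilon\delta}{5\Delta}\big)$-$(k+1)$-Distribution Accurate with respect to $D$ and $A^+$.
\end{corollary}

\begin{proof}
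Otherwise $\bar M$ is $\big(\frac{\epsilon}{5\Delta},\frac{2\epsilon\delta}{5\Delta}\big)$-$k$-LSS by Theorem~\ref{thm:nec}, and these parameters are at most $\frac\epsilon\Delta$ and $\delta$.
\end{proof}

\section{Relationship to Differential Privacy}\label{sec:dp}

The same argument yields a transfer theorem for Differential Privacy. First, if the responses lie in $[-\Delta,\Delta]$, then in the proof of Theorem~\ref{thm:suff} we have $\gap(Q)=(R-Q(D))-(R-Q(S))\ge\epsilon-2\Delta$ on $B$. So~\eqref{eq:pointwise} holds with $2\Delta$ in place of $3\Delta$, and for every $\epsilon\ge0$,
\begin{equation}\label{eq:bounded}
(\epsilon-\alpha-2\Delta\eta)\cdot\Pr\Big[\max_{i\le k}|R_i-Q_i(D)|>\epsilon\Big]\le2\Delta(\tau+\beta). \tag{$**$}
\end{equation}

\begin{definition}[Differential Privacy~\cite{DMNS06}]
The interaction is \emph{$(\epsilon_0,\delta_0)$-DP} if, for any two sample sets that differ in one element and any set of views, the probabilities $p$ and $p'$ of that set under the two inputs satisfy $p\le e^{\epsilon_0}p'+\delta_0$.
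\end{definition}

That DP implies LSS was shown in~\cite{LS19}, with weaker parameters. When $B$ is the whole probability space, the bound below is the in-expectation bound of Kulynych et al.~\cite{KYYBN22}.

\begin{theorem}[DP implies LSS]\label{thm:dp}
Given $D=P^n$, if the interaction is $(\epsilon_0,\delta_0)$-DP, then $\bar M$ is $\big(\tanh\frac{\epsilon_0}2,\frac{2\delta_0}{e^{\epsilon_0}+1}\big)$-$k$-LSS.
\end{theorem}

\begin{proof}
Let $Y\sim P$ be independent of the interaction, and let $V^j$ be the view of a run on $S$ with $S_j$ replaced by $Y$. Let $f(x,v)$ take values in $[0,1]$. Conditioning on $(S,Y)$ and integrating the DP inequality over the level sets of $f(S_j,\cdot)$ gives $\E f(S_j,V)\le e^{\epsilon_0}\E f(S_j,V^j)+\delta_0$, and likewise with $V$ and $V^j$ exchanged. Since $(S_j,V^j)$ is distributed as $(Y,V)$, averaging over $j$ gives
\[
\E f(X,V)\le e^{\epsilon_0}\E f(Y,V)+\delta_0
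\qquad\text{and}\qquad
\E f(Y,V)\le e^{\epsilon_0}\E f(X,V)+\delta_0.
\]
Given a view event $B$, put $G\coloneqq\frac12+\frac{\tilde Q}{2\Delta}$, $a\coloneqq\E[G(X)\one_B]$ and $b\coloneqq\E[G(Y)\one_B]$. Applying the first inequality to $G\one_B$ and the second to $(1-G)\one_B$,
\[
a\le e^{\epsilon_0}b+\delta_0
\qquad\text{and}\qquad
\Pr[B]-b\le e^{\epsilon_0}(\Pr[B]-a)+\delta_0.
\]
Their sum rearranges to $(e^{\epsilon_0}+1)(a-b)\le(e^{\epsilon_0}-1)\Pr[B]+2\delta_0$, and $a-b=\E[\ell(V)\one_B]$ by Lemma~\ref{lem:gap}.
\end{proof}

\begin{corollary}[Transfer theorem for DP]
Given $D=P^n$, $c>0$, and queries and responses with values in $[0,1]$, if the interaction is $(\epsilon_0,\delta_0)$-DP and $\bar M$ is $(\alpha,\beta)$-$k$-Sample Accurate, then
\[
\Pr\Big[\max_{i\le k}|R_i-Q_i(D)|>\alpha+\tanh\tfrac{\epsilon_0}2+c\Big]\le\frac{\beta+\delta_0}{c}.
\]
\end{corollary}

\begin{proof}
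Subtract $\frac12$ from all queries and responses, and combine Theorem~\ref{thm:dp} with~\eqref{eq:bounded} for $\Delta=\frac12$.
\end{proof}

For comparison, \cite[Theorem~3.5]{JLNRSS20} gives error $\alpha+(e^{\epsilon_0}-1)+c+2d$ with failure probability $\beta/c+\delta_0/d$, for any $c,d>0$.

\section{Extensions and Discussion}

\paragraph{Vector-valued queries}
Ligett and Shenfeld note that their results extend to $\mathbb R^d$. Theorems~\ref{thm:suff} and~\ref{thm:nec} hold with the same constants for any norm on $\mathbb R^d$ and queries satisfying $\|q(x)\|\le\Delta$. For sufficiency, replace the pairs $\pm(Q_i,R_i)$ by the pairs $(\langle u,Q_i\rangle,\langle u,R_i\rangle)$, where $u$ ranges over a countable dense subset of the dual unit ball. For necessity, let $A^+$ ask $\tilde Q$ times a fixed unit vector.

\paragraph{Tightness}
Neither coefficient on the right side of~\eqref{eq:bounded} can be reduced. Take $\X=\{-\Delta,\Delta\}$ and $k=1$, and let the analyst ask $q(x)=x$ with probability $\delta$ and the zero query otherwise.

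For the coefficient of $\beta$, let $n=1$ and $D(-\Delta)=p$, and let the mechanism ignore the sample and return the query's value at $\Delta$. Then we may take $\eta=\tau=\alpha=0$ and $\beta=p\delta$, while the distribution error is $2\Delta p$ with probability $\delta$.

For the coefficient of $\tau$, let $n$ be odd, let $D$ be uniform over the sequences whose sum is $\pm\Delta$, and let the mechanism return the exact sample value. With probability $\delta$ the loss is $1/(2n)$ and the distribution error is $\Delta/n$. Otherwise both vanish. So we may take $\eta=\alpha=\beta=0$ and $\tau=\delta/(2n)$.

In both examples, \eqref{eq:bounded} approaches equality as $\epsilon$ increases to the stated error. Thus a transfer theorem in this model must require both $\beta$ and $\tau$ to be $O(\epsilon\delta/\Delta)$. Theorem~\ref{thm:suff} shows that this order suffices whenever $\alpha+2\Delta\eta\le\epsilon/2$.

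\end{document}
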